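\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\lev}{\operatorname{lev}}

\begin{document}

\begin{center}
{\Large\bf Secret, Private and Multilevel Key Generation:\\[2pt]
Second-Order Regions for Branching Sources and\\[4pt]
the Exact SK-PK Strong Converse Exponent}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Joint generation of nested keys from a discrete memoryless source by public discussion is studied. The terminals are arranged in clearance levels, with at least two terminals at the top. The key of each level is shared with all higher levels and hidden from the lower levels together. For three terminals, a secret key (SK) and a private key (PK), the capacity region is known from the work of Ye and Narayan and of Zhang, Lai, Liang and Wang. Here the optimal total variation error is determined at every blocklength $n$, up to an additive term $\eta$ and a shift of $O(\log(n/\eta))$ bits in the key lengths. The result covers any number of terminals and levels, provided that the source satisfies a Markov condition called branching. It gives the capacity region, an exponential strong converse and the exact second-order region. In the SK-PK model, where a single terminal is excluded from the PK, every source is branching, and for this model the exact strong converse exponent is also found. A four-terminal example shows that, for general sources, joint entropies do not determine the capacity region once two terminals are excluded.
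\end{abstract}

\section{Introduction}

Maurer \cite{Maurer} and Ahlswede and Csisz\'ar \cite{AC} showed that correlated observations can be turned into a secret key by a discussion that an eavesdropper hears in full. Csisz\'ar and Narayan \cite{CN} found the key capacity for many terminals by relating it to communication for omniscience. When every terminal needs the key, this capacity is a minimum over partitions of the terminals \cite{CZ}.

A network with several clearance levels needs several keys. Ye and Narayan \cite{YN} formulated the smallest such problem: three terminals generate a secret key (SK), while two of them also generate a private key (PK) that is hidden from the third. They gave an outer bound and attained it in one case. Zhang, Lai, Liang and Wang \cite{ZLLW} attained it in the other cases, which settled the capacity region. Other work on multiple keys treats four-terminal models \cite{BSA,ZLLS}, pairwise independent networks \cite{XDDK}, source-channel models \cite{TGLP} and continuous sources \cite{Zhou}. These studies concern first-order rates with vanishing error.

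Finer results are available for a single key. Tyagi and Watanabe \cite{TW15} proved a multiterminal strong converse. Hayashi, Tyagi and Watanabe \cite{HTW} found the second-order term for two terminals and a degraded eavesdropper. The universal multiterminal protocol of \cite{TW17} comes within $O(\sqrt{n\log n})$ bits of the optimal key length, and a variant is reported there to be second-order optimal for data exchange. Exact strong converse exponents were recently obtained, under fidelity criteria, for randomness extraction \cite{RT} and for wiretap channels without public discussion \cite{CHT}. We know of no second-order region or exact exponent for the model of \cite{YN,ZLLW}. The difficulty is that several rate constraints are active together, and the discussion must adapt to the fluctuations of all of them although no terminal knows the joint type of the data.

Our contribution strengthens the theorem of \cite{ZLLW} in three ways. First, we allow any number of terminals and of nested keys, for the class of \emph{branching} sources. This class contains every source in the model of \cite{ZLLW}. Second, for this class we characterize the optimal error at each blocklength, up to a logarithmic shift in the key lengths and a small additive term. The first-order and second-order regions follow. Third, for one SK and one PK with a single excluded terminal, we find the exact exponent with which the error tends to one outside the capacity region. We also show that no formula in terms of joint entropies can give the capacity region for all sources.

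Section \ref{sec:model} sets up the model and Section \ref{sec:main} states the results. Sections \ref{sec:ach} and \ref{sec:conv} prove the two finite-length bounds, Section \ref{sec:exp} derives the exponent, and Section \ref{sec:concl} lists what remains open.

\section{System Model}\label{sec:model}

The terminals $M=[1:m]$ are divided into nonempty consecutive groups $G_1,\dots,G_L$, called levels, with $|G_L|\ge2$. Put $M_l=G_1\cup\dots\cup G_l$ and $M_0=\emptyset$. We write $\lev(i)$ for the level of terminal $i$, and $\lev(C)$ for the highest level in a nonempty set $C$. For numbers $u_i$ we write $u(C)=\sum_{i\in C}u_i$. Logarithms are to base 2, and $d$ is the total variation distance, so that $1-d(P,Q)=\sum_x\min\{P(x),Q(x)\}$.

The source $X_M=(X_1,\dots,X_m)$ has a pmf $P$ on a finite product alphabet $\cX$. Terminal $i$ observes the component $X_i^n$ of $n$ i.i.d.\ copies, and may use independent private randomness. The terminals exchange finitely many finite-valued public messages, with no limit on rate or interaction. The transcript is $\bF$. Given key lengths $k=(k_1,\dots,k_L)$, terminal $i$ then outputs an estimate in $\{0,1\}^{k_l}$ of key $l$ for each $l\le\lev(i)$. The \emph{outcome} $V$ consists of $\bF$, $X^n_{M_{L-1}}$ and all the estimates.

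\begin{definition}\label{def:error}
A pmf $J$ for $V$ is \emph{ideal} if, under $J$ and for every $l$, all estimates of key $l$ equal a common value $K_l$, and $K_l$ is uniform and independent of
\[
W_l=(\bF,\;X^n_{M_{l-1}},\;K_1,\dots,K_{l-1}).
\]
The \emph{error} of a protocol is the minimum of $d(P_V,J)$ over ideal $J$. Its infimum over protocols is denoted by $\epsilon_n(k)$.
\end{definition}

This one number measures agreement, uniformity and secrecy together. The conditions on $J$ are linear, so a mixture of ideal pmfs is ideal.

\begin{definition}
The \emph{capacity region} is the closure of the set of vectors $R\ge0$ for which $\epsilon_n(\lfloor nR\rfloor)\to0$, with rounding taken coordinatewise.
\end{definition}

We call the case $L=2$, $|G_1|=1$ the \emph{SK-PK model}. Here $K_1$ is the SK and $K_2$ is the PK, and $m=3$ is the setting of \cite{YN,ZLLW}. By continuity of conditional entropy, a vanishing error implies the recoverability, uniformity and secrecy conditions of \cite{ZLLW}. An exponentially small error also makes the unnormalized leakage vanish.

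\begin{definition}\label{def:branch}
The source is \emph{branching} if for each $l<L$ the set $M\setminus M_l$ splits into disjoint, possibly empty sets $S_{l,i}$, $i\in M_l$, such that
\begin{equation}\label{eq:branch}
P(x_M)=P(x_{M_l})\prod_{i\in M_l}P(x_{S_{l,i}}|x_i).
\end{equation}
We set $S_{L,i}=\emptyset$, so that \eqref{eq:branch} also holds for $l=L$.
\end{definition}

The following sources are branching.
\begin{itemize}
\item Every source in the SK-PK model, and every source when $L=1$.
\item Every Markov chain $X_1-X_2-\dots-X_{L-1}-X_{G_L}$, when $G_l=\{l\}$ for $l<L$. The correlation within $G_L$ is arbitrary.
\item Every Markov chain on a tree in which each $M_l$ is connected.
\end{itemize}

\section{Main Results}\label{sec:main}

\subsection{Preliminaries}

We begin with the known result, for $(X_1,X_2,X_3)=(Z,X,Y)$ and $(R_1,R_2)=(R_S,R_P)$.

\begin{theorem}[\cite{YN,ZLLW}]\label{th:old}
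The three-terminal SK-PK capacity region, under weak secrecy, consists of the nonnegative pairs with
\begin{gather*}
R_S\le I(Z;XY),\qquad R_P\le I(X;Y|Z),\\
R_S+R_P\le\min\{I(X;YZ),I(Y;XZ)\},\\
2R_S+R_P\le H(X)+H(Y)+H(Z)-H(XYZ).
\end{gather*}
\end{theorem}

To extend these inequalities, define a \emph{constraint} to be a triple $c=(l,\pi,\kappa)$. Here $l$ is a level, $\pi$ is a partition of $G_l$ (possibly with one block), and $\kappa$ assigns a number $\kappa(C)\in[0:l-1]$ to each block $C\in\pi$. For $R\in\mathbb R^L$ and a pmf $Q$ on $\cX$, let
\begin{align}
\Lambda_c(R)&=\sum_{C\in\pi}\big(R_{\kappa(C)+1}+\dots+R_l\big)-R_l,\\
I_c(Q)&=\sum_{C\in\pi}H_Q(X_C|X_{M_{\kappa(C)}})-H_Q(X_{G_l}|X_{M_{l-1}}),\\
\cR(Q)&=\{R\in\mathbb R^L:\ \Lambda_c(R)\le I_c(Q)\text{ for every }c\}.
\end{align}
Three observations will be used.

1. We have $I_c(Q)\ge0$, and the coefficients of $\Lambda_c$ are integers in $[0:m]$.

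2. In the three-terminal SK-PK model, the one-block partition of $G_2$ with $\kappa=0$ gives the bound on $R_S$ in Theorem \ref{th:old}. The two-block partition gives the other four inequalities, one for each $\kappa$. The remaining constraints read $0\le0$.

3. Let $N=(n+1)^{|\cX|}$, and let $T_Q$ be the class of sequences of type $Q$. By \cite[Ch.~2]{CK}, there are at most $N$ types, and
\[
N^{-1}2^{-nD(Q\|P)}\le P^n(T_Q)\le2^{-nD(Q\|P)}.
\]
For disjoint $B,C$, a sequence $x_C^n$ of type $Q_C$ has between $N^{-1}2^{nH_Q(X_B|X_C)}$ and $2^{nH_Q(X_B|X_C)}$ extensions to a sequence of type $Q_{B\cup C}$.

\subsection{Main Theorems}

Let $\hat P_n$ be the joint type of $X_M^n$, and define the outage probability
\[
p_n(v)=\Pr\{v/n\notin\cR(\hat P_n)\},\qquad v\in\mathbb R^L.
\]
Let $e_k\in\{0,1\}^L$ indicate the positive coordinates of $k$. For $0<\eta<1$ put
\begin{equation}\label{eq:t}
\Delta=\big\lceil\log(4^{m+1}m^2N/\eta^2)\big\rceil,\qquad t=(m+1)(\Delta+1).
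\end{equation}

\begin{theorem}\label{th:main}
For every branching source, all $n$ and $k$, and every $\eta\in(0,1)$,
\begin{equation}\label{eq:main}
p_n(k-te_k)-\eta\;\le\;\epsilon_n(k)\;\le\;p_n(k+te_k)+\eta.
\end{equation}
The upper bound holds for all sources. It is attained by a protocol that does not depend on $P$ and in which each terminal speaks once.
\end{theorem}

The first consequence extends Theorem \ref{th:old} to any number of terminals and keys.

\begin{corollary}\label{co:first}
The capacity region of a branching source is $\{R\in\cR(P):R\ge0\}$. If $R$ is in this region and $0<\theta<1$, then $\epsilon_n(\lfloor\theta nR\rfloor)\to0$ exponentially. If $R\ge0$ is outside it, then $\epsilon_n(\lfloor nR\rfloor)\to1$ exponentially.
\end{corollary}

The second describes the boundary at the scale $\sqrt n$. Fix $R$ in the capacity region, and $s\in\mathbb R^L$ with $s_l=0$ whenever $R_l=0$. We call $s$ \emph{$\epsilon$-achievable at $R$} if $\limsup_n\epsilon_n(k(n))\le\epsilon$ for some lengths
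\[
k(n)=nR+\sqrt n\,s+o(\sqrt n)
\]
with $k_l(n)=0$ whenever $R_l=0$. Let $(\Gamma_c)$ be a zero-mean, possibly degenerate Gaussian vector with the same covariance as the information densities
\[
\imath_c(X_M)=\log\frac{P(X_{G_l}|X_{M_{l-1}})}{\prod_{C\in\pi}P(X_C|X_{M_{\kappa(C)}})}.
\]

\begin{corollary}\label{co:second}
For a branching source and $0<\epsilon<1$, the vector $s$ is $\epsilon$-achievable at $R$ if and only if
\begin{equation}\label{eq:second}
\Pr\{\Lambda_c(s)\le\Gamma_c\text{ for all $c$ with }\Lambda_c(R)=I_c(P)\}\ge1-\epsilon.
\end{equation}
\end{corollary}

For example, suppose that $I(Y;Z)<I(X;Z)<I(Y;XZ)$ and $I(Y;Z|X)>0$. At the corner point $(I(X;Z),\,I(Y;XZ)-I(X;Z))$ attained in \cite{ZLLW}, condition \eqref{eq:second} becomes
\[
\Pr\{s_S+s_P\le\Gamma,\ \ 2s_S+s_P\le\Gamma'\}\ge1-\epsilon,
\]
where $(\Gamma,\Gamma')$ has the covariance of $\big(\log\frac{P(X,Y,Z)}{P(Y)P(X,Z)},\ \log\frac{P(X,Y,Z)}{P(X)P(Y)P(Z)}\big)$.

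In the SK-PK model we can also determine the exact rate of decay outside the region.

\begin{theorem}\label{th:exp}
In the SK-PK model, for every $m\ge3$, every source and every $R\ge0$,
\[
\lim_{n\to\infty}-\frac1n\log\big(1-\epsilon_n(\lfloor nR\rfloor)\big)=E(R),
\]
where
\begin{equation}\label{eq:E}
E(R)=\min_{Q\ll P}\ \min_{0\le R'\le R}\ \max\Big\{\|R-R'\|_1,\ \ D(Q\|P)+\max_c\big[\Lambda_c(R')-I_c(Q)\big]\Big\}.
\end{equation}
\end{theorem}

This exponent refers to the error of Definition \ref{def:error}, in which the ideal pmf need not share any marginal with $P_V$. We make no claim of exactness under other criteria.

Finally, Corollary \ref{co:first} cannot be extended to all sources by adding further entropy inequalities.

\begin{proposition}\label{pr:example}
For $G_1=\{1,2\}$ and $G_2=\{3,4\}$, there are two sources with the same value of $H(X_C)$ for every $C$ and with different capacity regions.
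\end{proposition}

The corollaries are proved in Appendix \ref{app:cor} and the proposition in Appendix \ref{app:example}.

The proofs draw on several earlier ideas. The message lengths come from the greedy algorithm for Dilworth truncation \cite{Fuj}, which was applied to omniscience in \cite{MPEGR}. We run it with a threshold that changes with the level. Adapting the lengths to the joint type through partial decoding is an idea of \cite{TW17}; here one pass suffices. The secrecy analysis is the collision argument of the leftover hash lemma \cite{ILL}, in a distributed form as in \cite{Zhou}. The converse combines a change of measure \cite{GE,TW20} with the comparison to a conditionally independent source in \cite{TW15}. Theorem \ref{th:exp} uses the device of guessing the message on an added link, as in \cite{KK}. Regions defined by multivariate Gaussian probabilities appear in \cite{TK} for other network problems.

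\section{Achievability Proof for Theorem \ref{th:main}}\label{sec:ach}

Subsection \ref{ssec:tech} proves the upper bound in \eqref{eq:main}, and Subsection \ref{ssec:int} explains the scheme informally.

\subsection{Technical Proof}\label{ssec:tech}

For a vector $v\ge0$, put $\lambda_l=v_1+\dots+v_l$ and $\lambda_0=0$. For a type $Q$, put $h(C)=nH_Q(X_C)$ and define successively
\begin{equation}\label{eq:greedy}
u_i=\min_{C:\ i\in C\subseteq[1:i]}\big\{h(C)-\lambda_{\lev(i)}-u(C\setminus\{i\})\big\},\qquad i=1,\dots,m.
\end{equation}
Taking $i=\max C$ shows that
\begin{equation}\label{eq:inv}
u(C)\le h(C)-\lambda_{\lev(C)}\qquad\text{for every nonempty }C.
\end{equation}
We say that level $l$ is \emph{full} if $u(M_l)=h(M_l)-\lambda_l$. Level 0 is always full.

\begin{lemma}\label{le:greedy}
If all levels below $l$ are full, then some constraint $c$ of level $l$ satisfies
\[
h(M_l)-\lambda_l-u(M_l)=\Lambda_c(v)-nI_c(Q).
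\]
In particular, if $v/n\in\cR(Q)$, then all levels are full.
\end{lemma}
\begin{proof}The argument is given in Appendix \ref{app:greedy}.\end{proof}

From now on let $v=k+te_k$. Let $i_l$ be the first terminal of $G_l$, and write $H(y_C^n)$ for the entropy of the joint type of $y_C^n$.

\underline{Codebook Generation}: For every $i$ and every sequence $x_i^n$, draw a uniform string $g_i(x_i^n)$ of $\lceil n\log|\cX|\rceil+\Delta$ bits. For every $l$ and every $x^n_{i_l}$, draw a uniform string $\psi_l(x^n_{i_l})$ of $k_l$ bits. All draws are independent. Terminal 1 generates this codebook $\cC$ and publishes it with its message, so $\cC$ is part of $\bF$.

\underline{Encoding and Transmission}: The terminals speak in the order $1,\dots,m$. Terminal $i$ announces a number $\hat u_i$ and the first $\lceil\max\{\hat u_i,0\}\rceil+\Delta$ bits of $g_i(x_i^n)$, which we call its bin index. For $C\ni i$, a tuple $y_C^n$ is \emph{consistent for $i$} if $y_i^n=x_i^n$ and, for each $j\in C\setminus\{i\}$, the string $g_j(y_j^n)$ begins with the bin index of $j$. The announced number is
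\begin{equation}\label{eq:uhat}
\hat u_i=\min\big\{nH(y_C^n)-\lambda_{\lev(i)}-\hat u(C\setminus\{i\})\big\},
\end{equation}
where the minimum is over all $C$ with $i\in C\subseteq[1:i]$ and all $y_C^n$ consistent for $i$. The choice $C=\{i\}$ gives $\hat u_i\le n\log|\cX|$, so the strings are long enough.

We also need a \emph{fixed version} of the scheme, designed for one type $Q$, in which $\hat u_i$ is the constant $u_i$.

\underline{Decoding}: A terminal $j$ of level $l$ selects a tuple $y^n_{M_l}$ that is consistent for $j$ and satisfies $nH(y^n_{M_l})\le\hat u(M_l)+\lambda_l$. If there is none, it selects a default tuple.

\underline{Key Generation}: Terminal $j$ outputs $\psi_{l'}(y^n_{i_{l'}})$ as its estimate of key $l'$, for each $l'\le l$.

\begin{lemma}\label{le:type}
Suppose that all levels are full for $Q$ and that $X_M^n$ is uniform on $T_Q$. Then the outcome of the scheme is within distance $\eta$ of an ideal pmf. The same holds for the fixed version.
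\end{lemma}

\begin{proof}
Since $|G_L|\ge2$, the set $M\setminus\{i\}$ has level $L$. Fullness and \eqref{eq:inv} give
\[
u_i=u(M)-u(M\setminus\{i\})\ge h(M)-h(M\setminus\{i\})\ge0.
\]
Put $r_i=\lceil u_i\rceil+\Delta$. Let $V^\circ$ be the outcome in which terminal $i$ announces $u_i$ and $r_i$ bits, and all estimates of key $l$ are $K_l=\psi_l(X^n_{i_l})$. We show that $V$ is close to $V^\circ$, and then that $V^\circ$ is nearly ideal.

\underline{Analysis of Error}: Fix $x_M^n\in T_Q$ and use the bin indices of $V^\circ$. Let $j\in C$ with $\lev(j)=\lev(C)$. A \emph{rival} for $(j,C)$ is a tuple $y_C^n\ne x_C^n$ that is consistent for $j$ and satisfies
\begin{equation}\label{eq:rival}
nH(y_C^n)\le u(C)+\lambda_{\lev(C)}.
\end{equation}
Consider the tuples that satisfy \eqref{eq:rival} and differ from $x_C^n$ exactly at the terminals of a nonempty set $B\subseteq C\setminus\{j\}$. Their number is at most
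\[
N2^{u(C)+\lambda_{\lev(C)}-h(C\setminus B)}\le N2^{u(B)}.
\]
Here we applied \eqref{eq:inv} to $C\setminus B$, which contains $j$ and so has level $\lev(C)$. Each such tuple is consistent with probability $2^{-r(B)}\le2^{-u(B)-\Delta}$. Summing over $j$, $C$ and $B$, a rival exists with probability at most $m4^mN2^{-\Delta}\le\eta/2$.

Suppose there is no rival, and assume inductively that $\hat u_j=u_j$ for $j<i$. The true tuples are consistent, so $\hat u_i\le u_i$. If the inequality were strict, a minimizer in \eqref{eq:uhat} would satisfy
\[
nH(y_C^n)<u(C)+\lambda_{\lev(C)}\le h(C).
\]
It would then differ from $x_C^n$ and be a rival. Hence $\hat u_i=u_i$ for all $i$. By fullness, the true tuple $x^n_{M_l}$ passes the decoding test of each terminal in $G_l$, and any other tuple passing it would be a rival. Thus $\Pr\{V\ne V^\circ\}\le\eta/2$ in both versions.

\underline{Analysis of Secrecy}: We now work with $V^\circ$. Fix $l$ with $k_l>0$, let $A=M\setminus M_{l-1}$, and condition on a value of $X^n_{M_{l-1}}$. Let $\Theta$ consist of $K_l$ and the bin indices of $A$. It has $\tau=k_l+r(A)$ bits.

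Let $\Theta'$ be computed with the same codebook from a conditionally independent copy $X'^n_A$ of $X_A^n$. If the two copies agree exactly at the terminals of $C$, then $\Theta=\Theta'$ with probability $2^{-\tau}$ when $C=\emptyset$, and with probability at most $2^{-\tau+r(C)+k_l}$ otherwise. Each $X_C^n$ is uniform on a conditional type class. Therefore
\begin{equation}\label{eq:coll}
2^\tau\Pr\{\Theta=\Theta'\}-1\le\sum_{\emptyset\ne C\subseteq A}N\,2^{\,r(C)+k_l-h(C\cup M_{l-1})+h(M_{l-1})}.
\end{equation}
Apply \eqref{eq:inv} to $C\cup M_{l-1}$, whose level is at least $l$. Since level $l-1$ is full,
\[
u(C)\le h(C\cup M_{l-1})-h(M_{l-1})-v_l.
\]
Also $r(C)\le u(C)+m(\Delta+1)$ and $v_l=k_l+(m+1)(\Delta+1)$. So the right side of \eqref{eq:coll} is at most $2^mN2^{-\Delta}$. By the Cauchy--Schwarz and Jensen inequalities, the distance of $\Theta$ from uniform given $\cC$ is on average at most $\frac12(2^mN2^{-\Delta})^{1/2}\le\eta/(4m)$.

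The variable $W_l$ is a function of $\cC$, $X^n_{M_{l-1}}$ and the bin indices of $A$. The triangle inequality now gives
\begin{equation}\label{eq:level}
d\big(P_{W_lK_l},\,P_{W_l}\times\mathrm{unif}\big)\le\frac{\eta}{2m}.
\end{equation}
This bound is trivial when $k_l=0$.

\underline{Uniformity}: Factor the pmf of $V^\circ$ in the order
\begin{equation}\label{eq:order}
\bF,\ K_1,\ X^n_{G_1},\ K_2,\ \dots,\ X^n_{G_{L-1}},\ K_L,
\end{equation}
choosing undefined conditional pmfs arbitrarily. The variables before $K_l$ make up $W_l$. Replace the conditional pmfs of $K_L,K_{L-1},\dots,K_1$ by uniform ones, in this order. The step for $K_l$ moves the joint pmf by exactly the left side of \eqref{eq:level}. The final pmf is ideal, and the total movement is at most $\eta/2$ because $L\le m$.
\end{proof}

\underline{Existence of a Codebook}: Given $\hat P_n=Q$, the source is uniform on $T_Q$. If $v/n\in\cR(Q)$, Lemmas \ref{le:greedy} and \ref{le:type} supply an ideal $J_Q$ within $\eta$ of the conditional outcome. For every other type, let $J_Q$ be any ideal pmf under which $\cC$ has its true distribution. Then $J=\sum_QP^n(T_Q)J_Q$ is ideal, and
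\[
d(P_V,J)\le p_n(v)+\eta.
\]
This is the upper bound in \eqref{eq:main}.

The codebook has the same marginal under $P_V$ and $J$, and $J$ stays ideal when conditioned on it. For a given $P$, some fixed codebook therefore does as well, and randomization can be dropped.

\subsection{Intuitive Justification of Secrecy}\label{ssec:int}

Inequality \eqref{eq:inv} says that every set of terminals keeps enough entropy undisclosed for the keys of its highest member. Each terminal reveals as much as this rule permits. It can find its limit without knowing the joint type, because the set that imposes the limit has already revealed enough to be decoded. Once level $l-1$ is full, about $\lambda_{l-1}$ bits of $X^n_{M_{l-1}}$ remain undisclosed. Even a party that is given all of these bits still lacks the further $v_l$ bits from which $K_l$ is drawn.

\section{Converse Proof for Theorem \ref{th:main}}\label{sec:conv}

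\subsection{Technical Proof}

Fix a protocol and an ideal pmf $J$. Let $\Omega$ consist of $X_M^n$, $\bF$ and all estimates, so that $V$ is a function of $\Omega$. Define the measure
\[
\nu(\omega)=P_\Omega(\omega)\min\Big\{1,\frac{J(V(\omega))}{P_V(V(\omega))}\Big\}
\]
on the support of $P_\Omega$. Then $\nu\le P_\Omega$, and the $V$-marginal of $\nu$ is $\min\{P_V,J\}$. With $\mu_Q=\nu\{X_M^n\in T_Q\}$ we have
\begin{equation}\label{eq:mu}
\sum_Q\mu_Q=1-d(P_V,J),\qquad\mu_Q\le P^n(T_Q).
\end{equation}

\begin{lemma}\label{le:conv}
Let the source be branching, let $\mu_Q>0$, and put $\gamma=\log(1/\mu_Q)$. There is a vector $b$ with $0\le b\le k$ and $\|k-b\|_1\le\gamma$ such that every constraint $c=(l,\pi,\kappa)$ satisfies
\begin{equation}\label{eq:convlem}
\Lambda_c(b)\le nI_c(Q)-nD(Q_{M_l}\|P_{M_l})+\gamma.
\end{equation}
\end{lemma}

\begin{proof}
\underline{Change of Measure}: Let $\tilde P$ be the restriction of $\nu$ to $\{X_M^n\in T_Q\}$, divided by $\mu_Q$. Entropies under $\tilde P$ are written $\tilde H$. Since $\tilde P\le2^\gamma P_\Omega$ and $\tilde P_V\le2^\gamma J$,
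\begin{equation}\label{eq:div}
D(\tilde P\|P_\Omega)\le\gamma,\qquad D(\tilde P_V\|J)\le\gamma.
\end{equation}
In particular, all estimates of each key agree under $\tilde P$. Put $b_l=\tilde H(K_l|W_l)\in[0,k_l]$. Expand $D(\tilde P_V\|J)$ by the chain rule in the order \eqref{eq:order}. The term for $K_l$ is $k_l-b_l$, and all other terms are nonnegative. Hence $\|k-b\|_1\le\gamma$.

\underline{Reference Source}: Fix $c$ and define the pmf
\[
Q_c(x_M)=Q(x_{M_{l-1}})\prod_{C\in\pi}Q(x_C|x_{M_{\kappa(C)}})\prod_{i\in M_l}P(x_{S_{l,i}}|x_i),
\]
with undefined conditional pmfs chosen arbitrarily. It is positive on the support of $Q$, because $Q\ll P$. Let $\bar P$ be the pmf of $\Omega$ when the same protocol is run on $Q_c^n$.

By \eqref{eq:branch}, the last product cancels in the ratio $P/Q_c$. On $T_Q$ we therefore have
\[
\log\frac{P^n(x_M^n)}{Q_c^n(x_M^n)}=nI_c(Q)-nD(Q_{M_l}\|P_{M_l}).
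\]
The pmfs $P_\Omega$ and $\bar P$ have the same conditional distribution given $X_M^n$. Together with \eqref{eq:div}, this shows that $D(\tilde P\|\bar P)$ is at most the right side of \eqref{eq:convlem}.

\underline{Conditional Independence}: Given $x_M^n$, the probability of a transcript $f$ and a list of estimates is a product of $m$ factors. The $i$th factor depends only on $f$, $x_i^n$ and the estimates of terminal $i$. This holds because the terminals act on their own observations and independent randomness.

For $C\in\pi$ let $\hat C=C\cup\bigcup_{i\in C}S_{l,i}$. These sets are disjoint from one another and from $M_{l-1}$. Thus $\bar P$ is a product with one factor for each $C$, involving only $f$, $x^n_{M_{\kappa(C)}}$ and the observations and estimates of $\hat C$, and one further factor involving no observation or estimate of any $\hat C$.

Let $\bK_C$ be the $l$ estimates of one chosen terminal in $C$. Define $W_l$ under $\bar P$ by taking, for each $j<l$, the estimate of key $j$ made by a fixed terminal of $G_j$. The factorization shows that, under $\bar P$ and given $W_l$, the variables $\bK_C$ are independent, with pmfs of the form $q_C(\cdot\,|\bF,X^n_{M_{\kappa(C)}})$.

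\underline{Bound on the Key Lengths}: Under $\tilde P$, every $\bK_C$ equals $(K_1,\dots,K_l)$. Data processing and the chain rule give
\begin{align*}
D(\tilde P\|\bar P)&\ge-\tilde H\big((\bK_C)_{C\in\pi}\big|W_l\big)+\sum_{C\in\pi}\mathrm E_{\tilde P}\big[-\log q_C(\bK_C|\bF,X^n_{M_{\kappa(C)}})\big]\\
&\stackrel{(a)}{\ge}-b_l+\sum_{C\in\pi}\tilde H\big(K_1,\dots,K_l\big|\bF,X^n_{M_{\kappa(C)}}\big)\\
&\stackrel{(b)}{\ge}-b_l+\sum_{C\in\pi}\ \sum_{j=\kappa(C)+1}^l b_j\;=\;\Lambda_c(b).
\end{align*}
Step (a) holds because cross entropy is at least entropy. Step (b) uses the chain rule and the inclusion $M_{\kappa(C)}\subseteq M_{j-1}$ for $j>\kappa(C)$.
\end{proof}

Now let $Q$ be a type with $\mu_Q>0$ and $(k-te_k)/n\notin\cR(Q)$. Some $c$ has $\Lambda_c(k-te_k)>nI_c(Q)\ge0$, which forces $\Lambda_c(e_k)\ge1$. By Lemma \ref{le:conv},
\[
t<\Lambda_c(k)-nI_c(Q)\le\Lambda_c(k-b)+\gamma\le(m+1)\gamma.
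\]
Hence $\mu_Q\le2^{-\Delta}$, and all such types contribute at most $N2^{-\Delta}\le\eta$ to the sum in \eqref{eq:mu}. The other types contribute at most $1-p_n(k-te_k)$. Thus $d(P_V,J)\ge p_n(k-te_k)-\eta$, which completes the proof of Theorem \ref{th:main}.

\subsection{Intuitive Justification of the Bound}

Under $Q_c$, the block $C$ is tied to the other blocks and to the lower levels only through $X_{M_{\kappa(C)}}$. The keys above level $\kappa(C)$ are hidden from those observations, so the block can match them only by chance. Agreement then has probability about $2^{-\Lambda_c(k)}$, and the true source can raise this by at most the likelihood ratio. The branching condition ensures that no higher-level terminal forms a bridge between two blocks.

\section{Proof of Theorem \ref{th:exp}}\label{sec:exp}

Let $k=\lfloor nR\rfloor$. The only constraint of level 1 reads $0\le0$, and so does the level-2 constraint with $\pi=\{G_2\}$ and $\kappa=1$. The maximum over $c$ in \eqref{eq:E} is therefore nonnegative and may be restricted to level 2.

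\subsection{Converse}

Fix a protocol, an ideal $J$ and a type with $\mu_Q>0$. Take $b$ from Lemma \ref{le:conv} and put $R'=b/n$. Then $0\le R'\le R$ and $\|R-R'\|_1\le(\gamma+2)/n$. Since $M_2=M$, inequality \eqref{eq:convlem} gives
\[
D(Q\|P)+\max_c[\Lambda_c(R')-I_c(Q)]\le\gamma/n.
\]
Thus $nE(R)\le\gamma+2$. Summing over types in \eqref{eq:mu} yields $1-\epsilon_n(k)\le4N2^{-nE(R)}$.

\subsection{Achievability}

Let $(Q,R')$ attain the minimum in \eqref{eq:E}. Put $\sigma=\max_c[\Lambda_c(R')-I_c(Q)]$ and $k'=\lfloor nR'\rfloor$. The terminals will generate keys of lengths $k'$ on a rare event, and then pad them.

\underline{Private Randomization}: Each terminal appends $\beta$ private uniform bits to each of its symbols. Let $P'$ and $Q'$ be the products of $P$ and $Q$ with the uniform pmf of these bits. Then $D(Q'\|P')=D(Q\|P)$ and $I_c(Q')=I_c(Q)$. Choose types $Q_n\ll P'$ with $Q_n\to Q'$.

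Compute \eqref{eq:greedy} for $Q_n$ and $v=k'+te_{k'}$, where $t=O(\log n)$ is fixed below. By induction on $i$, adding $n\beta|C|$ to every $h(C)$ adds $n\beta$ to every $u_i$. By continuity, $u_i/n$ tends to $\beta$ plus a number that depends only on $(Q,R')$ and $i$. Fix $\beta$ so that all $u_i$ are positive for large $n$.

Level 1 is full because $u_1=h(\{1\})-\lambda_1$. So \eqref{eq:inv} and Lemma \ref{le:greedy} give
\begin{equation}\label{eq:deficit}
0\le h(M)-\lambda_2-u(M)\le n\sigma+o(n).
\end{equation}

\underline{A Fictitious Terminal}: Add to level 2 a terminal $m+1$ that observes everything the real terminals observe, including the appended bits. Take $\Delta$ and $t$ from \eqref{eq:t} for this enlarged system, with $\eta=1/2$. The numbers $u_1,\dots,u_m$ are not affected by the new terminal. Every set $C$ containing $m+1$ has $h(C)=h(M)$, and the $u_i$ are positive, so \eqref{eq:greedy} gives
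\[
u_{m+1}=h(M)-\lambda_2-u(M).
\]
Both levels of the enlarged system are therefore full. By Lemma \ref{le:type}, the fixed version of the scheme is within $1/2$ of an ideal pmf when the real terminals' data are uniform on $T_{Q_n}$. This remains true after the appended bits and the estimates of terminal $m+1$ are deleted from the outcome.

\underline{Guessing}: The real terminals run this fixed version, except that terminal 1 publishes a fresh uniform string of $\lceil u_{m+1}\rceil+\Delta$ bits in place of the bin index of terminal $m+1$. Let $\mathcal G$ be the event that the data have type $Q_n$ and the string is the correct index. By \eqref{eq:deficit},
\[
\Pr\{\mathcal G\}\ge2^{-n(D(Q\|P)+\sigma)-o(n)}.
\]
The chance of a correct guess does not depend on the data or the codebook. Conditioned on $\mathcal G$, the run thus has exactly the distribution considered in the previous step.

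\underline{Padding}: Every terminal appends $k_l-k'_l$ zeros to its estimate of key $l$. Let $J'$ be the ideal pmf for the short keys, padded in the same way, so that $d(P_{V|\mathcal G},J')\le1/2$. Let $J$ be obtained by padding instead with independent uniform bits, common to all holders of each key. Then $J$ is ideal for the lengths $k$, and
\[
J\ge2^{-\|k-k'\|_1}J',\qquad P_V\ge\Pr\{\mathcal G\}\,P_{V|\mathcal G}.
\]
Consequently
\[
1-d(P_V,J)\ge\tfrac12\min\big\{2^{-\|k-k'\|_1},\,\Pr\{\mathcal G\}\big\}\ge2^{-nE(R)-o(n)},
\]
and Theorem \ref{th:exp} is proved.

\section{Conclusion}\label{sec:concl}

For branching sources, the optimal error in generating nested keys is, up to the shifts in \eqref{eq:main}, the probability that the key rates violate the constraints of the empirical distribution. This determines the first-order and second-order regions for any number of terminals and levels. In the SK-PK model these results hold for every source, and the strong converse exponent is given by \eqref{eq:E}. We have not determined the exponent for other level structures, or the capacity region of general sources that are not branching. Proposition \ref{pr:example} shows that the latter depends on more than joint entropies.

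\appendix
\vspace{8mm}
\noindent{\Large\bf Appendix}

\section{Proof of Lemma \ref{le:greedy}}\label{app:greedy}

Call $B\subseteq M_l$ \emph{tight} if it meets $G_l$ and $u(B)=h(B)-\lambda_l$. Every $i\in G_l$ lies in a tight set, namely a minimizer in \eqref{eq:greedy}.

Suppose that $B$ and $B'$ are tight and that $B\cap B'$ meets $G_l$. By \eqref{eq:inv} and submodularity of $h$,
\[
u(B\cup B')\ge h(B)+h(B')-h(B\cap B')-\lambda_l\ge h(B\cup B')-\lambda_l,
\]
so $B\cup B'$ is tight.

Next suppose that $B$ is tight and that $B\cap M_{l-1}$ is nonempty, of level $j$. Then $B\cap M_j$ has level $j$, and level $j$ is full. Hence
\[
u(B\cup M_j)\ge[h(B)-\lambda_l]+[h(M_j)-\lambda_j]-[h(B\cap M_j)-\lambda_j]\ge h(B\cup M_j)-\lambda_l,
\]
so $B\cup M_j$ is tight.

It follows that the maximal tight sets have the form $C\cup M_{\kappa(C)}$, where the sets $C$ form a partition $\pi$ of $G_l$ and $\kappa(C)<l$. Since level $\kappa(C)$ is full,
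\[
u(C)=nH_Q(X_C|X_{M_{\kappa(C)}})-(\lambda_l-\lambda_{\kappa(C)}).
\]
Sum over $C\in\pi$ and add $u(M_{l-1})=h(M_{l-1})-\lambda_{l-1}$. The result is the stated identity for $c=(l,\pi,\kappa)$.

The left side of that identity is nonnegative by \eqref{eq:inv}. If $v/n\in\cR(Q)$, its right side is nonpositive. The last assertion follows by induction on $l$.

\section{Proofs of Corollaries \ref{co:first} and \ref{co:second}}\label{app:cor}

\underline{Corollary \ref{co:first}}: Apply Theorem \ref{th:main} with $\eta=2^{-\rho n}$, so that $t/n\to2(m+1)\rho$. The type $\hat P_n$ falls outside any fixed neighborhood of $P$ with exponentially small probability.

Let $R\in\cR(P)$ be nonnegative and let $k=\lfloor\theta nR\rfloor$. If $\Lambda_c(R)=0$, then $\Lambda_c(k+te_k)=0$ and constraint $c$ holds for every type. Otherwise $\Lambda_c(\theta R)<I_c(P)$. For small $\rho$ and large $n$, continuity of $I_c$ gives $(k+te_k)/n\in\cR(Q)$ for all $Q$ in a fixed neighborhood of $P$. So the upper bound in \eqref{eq:main} is exponentially small.

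Now let $R\ge0$ satisfy $\Lambda_c(R)>I_c(P)$ for some $c$, and let $k=\lfloor nR\rfloor$. For small $\rho$ and large $n$, the vector $(k-te_k)/n$ violates $c$ for all $Q$ in a fixed neighborhood of $P$. So the lower bound in \eqref{eq:main} is exponentially close to one.

\underline{Corollary \ref{co:second}}: Take $\eta=1/n$, so that $t=O(\log n)$, and denote the probability in \eqref{eq:second} by $\Phi(s)$. On pmfs with the same support as $P$, the function $I_c$ is smooth, and its gradient at $P$ is $\imath_c$ up to an additive constant. By the central limit theorem and the delta method, the variables
\[
\Gamma_{c,n}=\sqrt n\,\big(I_c(\hat P_n)-I_c(P)\big)
\]
converge jointly in distribution to $(\Gamma_c)$. Call $c$ active if $\Lambda_c(R)=I_c(P)$. For lengths $nR+O(\sqrt n)$, the inactive constraints hold for $\hat P_n$ with probability tending to one.

If $k(n)=nR+\sqrt n\,s+o(\sqrt n)$, then absence of outage at $k(n)-te_{k(n)}$ requires $\Gamma_{c,n}\ge\Lambda_c(s)-o(1)$ for all active $c$. The portmanteau theorem for closed sets and \eqref{eq:main} give $\liminf_n\epsilon_n(k(n))\ge1-\Phi(s)$. Thus \eqref{eq:second} is necessary.

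For sufficiency, let $e$ indicate the positive coordinates of $R$. Fix $\delta>0$ and take $k(n)=\lfloor nR+\sqrt n(s-\delta e)\rfloor$. Constraints with $\Lambda_c(e)=0$ hold at $k(n)+te$ for every type. For large $n$, every other active constraint holds as soon as $\Gamma_{c,n}>\Lambda_c(s)-\delta/2$. The portmanteau theorem for open sets and \eqref{eq:main} give $\limsup_n\epsilon_n(k(n))\le1-\Phi(s)$. Letting $\delta$ tend to zero slowly enough with $n$ completes the proof.

\section{Proof of Proposition \ref{pr:example}}\label{app:example}

Let $U_1,\dots,U_5$ be independent uniform bits, and put $T=U_1\oplus U_3$ and $T'=U_2\oplus U_4$. In both sources
\[
X_1=(U_1,U_2),\qquad X_2=(U_3,U_4),\qquad X_3=(T,U_5).
\]
The first has $X_4=(T',U_5)$, and the second has $X_4=(T,\,T'\oplus U_5)$. In either source each terminal has entropy 2, the pair $\{3,4\}$ has entropy 3, every other pair has entropy 4, and every larger set has entropy 5.

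\underline{First Source}: Take $K_2=U_5^n$, and generate $K_1$ from $(X_1,X_2,T,T')$, which is independent of $U_5$. For this reduced source and $L=1$, the ratio $I_c/(|\pi|-1)$ is at least 1 for partitions with two or three blocks, and is $2/3$ for the partition into singletons. By Corollary \ref{co:first}, the pair $(2/3,1)$ lies in the capacity region.

\underline{Second Source}: Fix a protocol and an ideal $J$ with $d(P_V,J)=\epsilon<1$. Define $\nu$ as in Section \ref{sec:conv}, and put $\tilde P=\nu/(1-\epsilon)$, $\gamma=-\log(1-\epsilon)$ and $b_l=\tilde H(K_l|W_l)$. The change-of-measure step of Lemma \ref{le:conv} does not use branching. It again gives \eqref{eq:div} and $\|k-b\|_1\le\gamma$.

Let $\bar P$ be the run of the protocol on a reference source that is uniform on the $2^7$ tuples in which $x_3$ and $x_4$ have the same first bit. The true source is uniform on $2^5$ of these tuples, so $D(\tilde P\|\bar P)\le2n+\gamma$.

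Let $W$ consist of $\bF$, $X_3^n$ and the estimates of terminal 3, and read $T^n$ from $X_3^n$. Under $\bar P$ and given $W$, the estimates of terminals 1, 2 and 4 are independent. Their pmfs depend only on $\bF$, on $\bF$, and on $(\bF,T^n)$, respectively. Under $\tilde P$ these estimates are functions of $W$, and $T^n$ is a function of $X^n_{M_1}$. Arguing as in the last step of Lemma \ref{le:conv},
\[
2n+\gamma\ge2\tilde H(K_1|\bF)+\tilde H(K_1,K_2|\bF,T^n)\ge2b_1+b_2\ge2k_1+k_2-2\gamma.
\]
Every pair in the capacity region therefore satisfies $2R_1+R_2\le2$, which excludes $(2/3,1)$.

\end{document}
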